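# On the Value of a Vote in a Marketing Survey

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a vendor surveys its customers and adopts their most popular choice, how much is each answer worth? Kleinberg, Papadimitriou and Raghavan showed that if the winning margin is a constant fraction of the $n$ votes, the Shapley value pays each winner almost one unit and every other customer almost nothing. We give a short, self-contained proof of their theorem. One elementary inequality and the variance of a binomial replace the large-deviation estimates, the union bounds and the separate treatment of early arrivals. For any margin $d>0$ and any number of alternatives, the proof bounds the error in each customer's payoff by $2n/d^2$.

## 1 Introduction

A person who answers a survey gives up private information, and someone else profits from it. Kleinberg, Papadimitriou and Raghavan [2] proposed to determine the fair compensation by viewing the exchange as a coalitional game. Their main result, Proposition 2.2 of [2], concerns a vendor who asks consumers to choose among several versions of a product. If one version wins by a clear margin, then the Shapley value gives about half of the total payoff to the vendor and about half to the winners. The payment to any other consumer tends to zero.

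The only earlier proof we know is the one sketched in [2]. It shows that, with high probability, the winning alternative leads in *every* sufficiently long prefix of a random arrival order. This takes Hoeffding's bounds for sampling without replacement, a cutoff at position $c\log n$, and a union bound over prefixes and alternatives. The resulting event must then be combined with the events that a given consumer arrives after the cutoff and after the vendor.

In this paper we show that none of these steps is needed. Let the agents arrive at independent uniform times in $[0,1]$. A variance calculation bounds the chance that the winner is not ahead at time $t$ by a multiple of $1/t$. This bound is poor for early arrivals; indeed, its integral diverges. But a consumer contributes nothing unless the vendor is already present, which has probability $t$. The two factors cancel, and a single integration gives the theorem, with an explicit error term and no restriction on the number of alternatives.

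The tools are classical. Independent arrival times are the probabilistic form of Owen's diagonal formula [5], and we derive the case we need. The use of the law of large numbers, or Chebyshev's inequality, to compare a random coalition with a scaled copy of the population is standard in the theory of large games; see [1], and [4] for a recent convergence theorem. With two alternatives and no vendor, the survey game is a close relative of the glove market of Shapley and Shubik [6], whose nearly balanced case is treated by Liggett, Lippman and Rumelt [3]. What we add is inequality (3) below, which covers all consumers and all alternatives at once, and the cancellation that allows it to be integrated.

## 2 The Marketing Survey

### The Game

We use the model of [2]. The agents are a vendor, named $0$, and consumers $1,\ldots,n$. The consumers are partitioned by their votes into $k\ge 2$ categories $C_0,\ldots,C_{k-1}$, possibly empty, with $|C_0|\ge |C_1|\ge\cdots\ge|C_{k-1}|$. Write $m=|C_0|$ for the size of the majority and $d=|C_0|-|C_1|$ for its margin. For a set $R$ of consumers, let
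$$M(R)=\max_j |R\cap C_j| .$$
The coalition $R\cup\{0\}$ has payoff $2M(R)$, while $R$ alone has payoff $0$.

The *Shapley value* $x_a$ of agent $a$ is the expected increase in payoff caused by the arrival of $a$, when the $n+1$ agents arrive in uniformly random order. In every order these increases are nonnegative and add up to $2m$, so the same is true of the $x_a$.

**Proposition 2.1** *We always have $x_0\ge m$. If $d>0$ and $\delta=2n/d^2$, then*
$$|x_i-1|\le\delta\ \text{ for consumers } i\in C_0,\qquad 0\le x_i\le\delta\ \text{ for consumers } i\notin C_0,\qquad x_0\le(1+\delta)m .$$

A *clear majority with margin $\epsilon$*, in the language of [2], means $d\ge\epsilon n$. In that case $\delta\le 2/(\epsilon^2n)$. For constant $\epsilon>0$ the three payoffs are therefore $1-o(1)$, $o(1)$ and $m(1+o(1))$. Together with $x_0\ge m$, this is all of Proposition 2.2 of [2].

### The Proof

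Generate the random order by giving the agents independent arrival times, uniform in $[0,1]$. Let $R_t$ be the set of consumers who arrive before time $t$. It contains each consumer independently with probability $t$. Conditioning on the vendor's time gives the first claim:
$$x_0=\int_0^1 2\,\mathbf E\,M(R_t)\,dt\ \ge\ \int_0^1 2\,\mathbf E\,|R_t\cap C_0|\,dt=\int_0^1 2tm\,dt=m. \tag{1}$$

Now suppose $d>0$ and fix a consumer $i$. Put $w=1$ if $i\in C_0$ and $w=0$ otherwise, and let
$$\Delta_t=M(R_t\cup\{i\})-M(R_t\setminus\{i\})\in\{0,1\}.$$
This variable depends only on the times of the other consumers. If $i$ arrives at time $t$, she contributes $2\Delta_t$ when the vendor has preceded her, and $0$ otherwise. The vendor does so with probability $t$, independently of $\Delta_t$, and hence
$$x_i=\int_0^1 2t\;\mathbf E\,\Delta_t\,dt. \tag{2}$$

For a given $t$, let $Y_j=|R_t\cap C_j|-t|C_j|$. We claim that every outcome satisfies
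$$(td)^2\,|\Delta_t-w|\ \le\ 2\sum_j Y_j^2 . \tag{3}$$
If $C_0$ is strictly the largest category in $R_t$, then it is still a largest category after one consumer is added or removed. Both terms of $\Delta_t$ then count members of $C_0$, so $\Delta_t=w$ and the left side is zero. Otherwise $|R_t\cap C_j|\ge|R_t\cap C_0|$ for some $j\neq0$. Then $Y_j-Y_0\ge td$, and so $(td)^2\le 2(Y_j^2+Y_0^2)$. Since $|\Delta_t-w|\le1$, this proves (3).

Each $|R_t\cap C_j|$ is binomial, so $\mathbf E\,Y_j^2=|C_j|\,t(1-t)$, and the right side of (3) has expectation $2nt(1-t)$. Subtracting $w=\int_0^1 2tw\,dt$ from (2), we obtain
$$|x_i-w|\ \le\ \int_0^1 2t\cdot\frac{2nt(1-t)}{(td)^2}\,dt\ =\ \frac{4n}{d^2}\int_0^1(1-t)\,dt\ =\ \delta .$$
Finally, the members of $C_0$ together receive at least $(1-\delta)m$ of the total $2m$, which leaves at most $(1+\delta)m$ for the vendor. ∎

### Close Votes

By Proposition 2.1, the conclusion of [2] holds as soon as $d/\sqrt n\to\infty$. Formula (2) also shows that a margin of order $\sqrt n$ is not enough. The same scale is known to be critical in the glove market [3], and the following is its counterpart here. It plays no part in the proof above.

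**Proposition 2.2** *Let $k=2$, and let $n\to\infty$ with $d/\sqrt n\to c\in[0,\infty)$. Then the Shapley value of each consumer in $C_1$ tends to*
$$\int_0^1 2t\;\Phi\!\left(-c\sqrt{\frac{t}{1-t}}\right)dt\ >\ 0,$$
*where $\Phi$ is the standard normal distribution function.*

To see this, fix $i\in C_1$ and $t\in(0,1)$. We have $\Delta_t=1$ exactly when
$$|(R_t\setminus\{i\})\cap C_1|-|R_t\cap C_0|\ge0 .$$
The left side is a difference of independent binomials, with mean $-t(d+1)$ and variance $(n-1)t(1-t)$. By the central limit theorem, $\mathbf E\,\Delta_t\to\Phi\bigl(-c\sqrt{t/(1-t)}\bigr)$. Now apply bounded convergence to (2), whose derivation did not use $d>0$. ∎

## 3 Discussion

The simplification comes from asking less of the random order. The argument of [2] controls the lead at all late moments simultaneously. Substituting Chebyshev's inequality for Hoeffding's would not preserve that argument, since its union bound would become a harmonic sum. The Shapley value, however, depends only on the lead at one consumer's arrival, weighted by the chance that the vendor is there. For this a variance is enough.

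The shorter proof also gives more. In [2] the number of alternatives is fixed or grows slowly. Here it never enters, because the variances of the categories add up to $nt(1-t)$ however the votes are divided. Thus in any survey won by much more than $\sqrt n$ votes, the Shapley value of a losing answer is close to zero.
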